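\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp growth limits for the line search step in the preconditioned
difference of convex functions algorithm with extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The preconditioned difference-of-convex (DC) algorithm of Zhang and Sun lets
a line search determine its extrapolation parameter. Its convergence theory
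needs a fixed bound on the line search step $\lambda_n$. We determine how far
this bound can be relaxed for level-bounded problems whose concave part has a
Lipschitz gradient. Let $\Lambda_n\ge1$ be nondecreasing. All runs with
$\lambda_n=O(\Lambda_n)$ converge on all problems with Kurdyka--\L ojasiewicz
(KL) exponent $\theta\in(\frac12,1)$ if and only if
$\sum_n\sqrt{\Lambda_n}\,n^{-\theta/(2\theta-1)}<\infty$. For
$\theta=\frac12$ the condition is $\Lambda_n^{1/n}\to1$. Without
extrapolation no bound is needed. Convergence fails already in $\R^3$, under
ordinary backtracking for a $C^{1,1}$ objective, and with suitably chosen
trial steps for a convex one. If the objective is semialgebraic and its
concave part is a multiple of the quadratic form of the preconditioner, then
for $\theta>\frac12$ the steps may be larger by a factor $n$. The resulting
growth exponent $1/(2\theta-1)$ is sharp for rational $\theta$. This gain
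does not follow from the KL inequality, and we obtain it from a Lipschitz
selection theorem.
\end{abstract}

\paragraph{MSC codes.} 65K10, 90C26, 14P10.

\section{Introduction}

We consider the difference-of-convex (DC) problem
\begin{equation}\label{eq:P}
\min_{x\in\R^N}\ E(x):=f(x)+g_1(x)-g_2(x).
\end{equation}
Throughout, $f$ and $g_2$ are convex with Lipschitz gradients, $g_1$ is
proper, closed and convex, and $E$ is level-bounded. This is the setting of
\cite[Theorem 3]{ZS}, and it includes least squares with the SCAD penalty
whenever that energy is level-bounded.

The DC algorithm (DCA) is usually accelerated either by extrapolation
\cite{WCP,DS} or by a line search beyond the DCA point \cite{AFV,AV,FSS}.
Zhang and Sun \cite{ZS} couple the two: the accepted step $\lambda_n$ sets
the next extrapolation parameter $\beta_{n+1}$. They prove convergence under
the Kurdyka--\L ojasiewicz (KL) property. For a KL exponent
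$\theta\in(\frac12,1)$ they state the rate $\|x^n-x^*\|=O(n^{-a})$, where
\begin{equation}\label{eq:a}
a:=\frac{1-\theta}{2\theta-1}.
\end{equation}
These results use a fixed bound $\lambda_n\le\lambda_{\max}$. One would like
to remove it, because the useful steps become unbounded near a degenerate
minimizer. The rule seems to allow this, since it keeps
$\beta_{n+1}(1+\lambda_n)<1$ however large $\lambda_n$ is.

Earlier work does not decide the matter. Descent methods that satisfy an
angle condition need no bound on the step \cite{AMA}, but extrapolation
destroys the angle condition. The boosted DCA of \cite{AV} admits arbitrary
trial steps. Its test is quadratic in $\lambda_n$, however, and itself
rejects long steps on flat problems \cite[Theorem 4.2]{An}, whereas the test
of \cite{AFV,ZS} is linear in $\lambda_n$. The abstract KL theorems of
\cite{FGP,Ochs} allow variable constants, but here their argument requires a
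bound on the ratio of consecutive steps (see Remark \ref{rem:ratio}). The
recent worst-case analyses \cite{AKT,GT} concern the complexity of DCA and
boosted DCA without extrapolation.

Our contributions are as follows. First, we give a necessary and sufficient
condition on a nondecreasing sequence $\Lambda_n\ge1$ for all runs with
$\lambda_n=O(\Lambda_n)$ to converge on all problems with KL exponent
$\theta$. It reads
\begin{equation}\label{eq:G}
\sum_{n\ge1}\sqrt{\Lambda_n}\,n^{-1-a}<\infty\quad\text{if }\theta\in(\tfrac12,1),
\qquad\qquad
\Lambda_n^{1/n}\to1\quad\text{if }\theta=\tfrac12 .
\end{equation}
When the series converges, its tail is the exact order of the worst-case
distance to the limit. Thus steps of order $n^p$ turn the rate $n^{-a}$ into
$n^{p/2-a}$ for $p<2a$, and convergence can fail at $p=2a$. We prove
necessity twice. One example uses ordinary backtracking and a $C^{1,1}$
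objective that depends on $\{\Lambda_n\}$. The other uses chosen trial steps
and an explicit convex objective, which is semialgebraic for rational
$\theta$.

Furthermore, the KL exponent alone does not determine the threshold. Suppose
that $E$ is semialgebraic and that $g_2=\frac\sigma2\|\cdot\|_M^2$, where $M$
is the preconditioner and $\sigma\ge0$. For $\theta>\frac12$, steps of order
$n^p$ are then admissible for all $p<2a+1$, and for rational $\theta$
convergence can fail at $p=2a+1$. In particular, linear growth is always
admissible in this class. The two examples above show that neither hypothesis
can be dropped. The proof rests on a Lipschitz substitute for the Euler
vector field of a homogeneous function (Lemma \ref{lem:field}).

Section \ref{sec:pre} collects the tools, and Section \ref{sec:alg} describes
the algorithm. Section \ref{sec:conv} proves the convergence results. Section
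\ref{sec:ex} constructs the examples and derives the thresholds, and Section
\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and
$\|x\|_M^2=\langle Mx,x\rangle$ for a symmetric positive definite $M$. The
letters $c,C$ denote positive constants that may change from line to line,
and $\asymp$ means equality up to such constants. The limiting
subdifferential of $E$ is $\partial E=\nabla f+\partial g_1-\nabla g_2$, and
\begin{equation}\label{eq:weak}
E(x')\ge E(x)+\langle w,x'-x\rangle-C\|x'-x\|^2
\qquad\text{for all }w\in\partial E(x),\ x'\in\R^N .
\end{equation}

\begin{definition}[KL exponent \cite{ABRS}]
The function $E$ has KL exponent $\theta$ at $x^*\in\dom\partial E$ if
$\dist(0,\partial E(x))\ge c\,(E(x)-E(x^*))^\theta$ whenever $\|x-x^*\|$ and
$E(x)-E(x^*)>0$ are small. It has KL exponent $\theta$ if this holds at every
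point of $\dom\partial E$.
\end{definition}

An exponent can always be increased, so we take $\theta\in[\frac12,1)$. A
semialgebraic $E$ has some exponent at each point \cite[Section 4.3]{ABRS}.
We use three further standard facts on semialgebraic sets \cite{DM}.
\begin{itemize}
\item[(S1)] First-order formulas in semialgebraic data define semialgebraic
sets. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] A bounded semialgebraic function $\varphi(r)$ has a convergent
Puiseux expansion at $0^+$. Hence $r\varphi'(r)\to0$. Unless $\varphi$
vanishes near $0$, there is $\alpha\ge0$ with $|\varphi(r)|\asymp r^\alpha$
and $r\varphi'(r)/\varphi(r)\to\alpha$.
\item[(S3)] In a semialgebraic family of such functions, $\alpha$ is bounded.
Indeed, each member solves a nontrivial polynomial equation
$P(r,\varphi(r))=0$ of bounded degree. Two monomials of $P$ must have the
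same order in $r$, so $\alpha\le\deg P$.
\end{itemize}
We also need the following finiteness principle.

\begin{proposition}[Fefferman and Shvartsman {\cite[Theorem 1.1]{FS}}]\label{prop:FS}
Let $\mathcal F$ map a metric space to the nonempty compact convex subsets of
$\R^N$. Suppose that its restriction to every set of at most $2^N$ points has
an $L$-Lipschitz selection. Then $\mathcal F$ has a $C_NL$-Lipschitz
selection, where $C_N$ depends only on $N$.
\end{proposition}

\section{Preconditioned DCA with extrapolation and growing line search steps}\label{sec:alg}

Fix arbitrary parameters $\eta,b_1,\lambda_{\max}>0$, $\omega\ge0$,
$b_2\in[0,1)$, $\rho\in(0,1)$ and $N_{\max}\ge1$. A \emph{problem} consists
of $f,g_1,g_2$ and $M$. Starting from $x^{-1}=x^0\in\dom g_1$, Algorithm 1 of
\cite{ZS} puts $y^n=x^n+\beta_n(x^n-x^{n-1})$ and computes
\begin{equation}\label{eq:sub}
\bar x^n=\argmin_y\Big\{f(y)+g_1(y)-\langle\nabla g_2(x^n),y\rangle
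+\tfrac12\|y-y^n\|_M^2\Big\},\qquad d^n=\bar x^n-x^n .
\end{equation}
It then sets $x^{n+1}=\bar x^n+\lambda_nd^n$, where $\lambda_n\ge0$ passes
the test
\begin{equation}\label{eq:test}
E(\bar x^n+\lambda_nd^n)\le E(\bar x^n)-\eta\lambda_n\|d^n\|^2
+\tfrac{\omega}{n+1}\|d^n\|^2 .
\end{equation}
The value $\lambda_n=0$ stands for a failed search. The next extrapolation
parameter is
\begin{equation}\label{eq:LSDE}
\beta_{n+1}=\frac1{1+b_1+\lambda_n}\quad\text{if }\lambda_n>0,\qquad
\beta_{n+1}=b_2\quad\text{if }\lambda_n=0 .
\end{equation}
We call any infinite sequence satisfying \eqref{eq:sub}--\eqref{eq:LSDE} a
\emph{run}. We omit the stopping test $d^n=0$, which is never met in our
examples. With $d^{-1}=0$ and
\[
\mu_n:=1+\lambda_n,\qquad \gamma_n:=\beta_{n+1}\mu_n\in[0,1),\qquad
\ell_n:=\|x^{n+1}-x^n\|=\mu_n\|d^n\|,
\]
we have $y^{n+1}=x^{n+1}+\gamma_nd^n$.

A \emph{cap} is a nondecreasing sequence $\Lambda_n\ge1$. By
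\emph{backtracking from the cap} we mean that $\lambda_n$ is the largest
element of
\[
\mathcal G\cap(0,\Lambda_n],\qquad
\mathcal G:=\{\lambda_{\max}\rho^{\,i}:\ i\in\mathbb Z,\ i<N_{\max}\},
\]
that passes \eqref{eq:test}, with $\lambda_n=0$ if there is none. The
constant bound $\lambda_{\max}$ gives the line search of \cite{ZS}.
Alternatively, the first trial step can be chosen freely at each iteration,
as in \cite{AV}. Every run with positive steps arises in this way.

\begin{definition}
A cap is \emph{safe} for a class of problems if every run with
$\lambda_n=O(\Lambda_n)$ on a problem of the class converges. A problem is
\emph{matched} if $g_2=\frac\sigma2\|\cdot\|_M^2$ for some $\sigma\ge0$.
\end{definition}

Problems with $g_2=0$ are matched for every $M$. So is the usual splitting of
a weakly convex function when $M$ is a multiple of $I$. Table \ref{tab}
summarizes our results for power growth.

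\begin{table}[htbp]
\centering
\caption{The exact range of $p\ge0$ for which $(n+1)^p$ is safe, for a
rational KL exponent $\theta\in(\frac12,1)$ and $a$ as in
\eqref{eq:a}.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & all problems & matched problems\\ \hline
arbitrary $E$ & $p<2a$ & $p<2a$\\ \hline
semialgebraic $E$ & $p<2a$ & $p<2a+1$\\ \hline
\end{tabular}
\end{table}

We end this section with the form of the iteration used in all our examples.

\begin{proposition}\label{prop:form}
Let $R$ be symmetric with $0\prec R\prec I$, and let $K>0$. Let $F$ be
proper, closed and level-bounded, with $F+\frac12\|\cdot\|_{I-R}^2$ convex.
Put
\[
f=0,\qquad g_2=\tfrac K2\|\cdot\|_{I-R}^2,\qquad g_1=KF+g_2,\qquad M=KR,
\]
so that $E=KF$. A point $\bar x^n=x^n+d^n$ at which $F$ is differentiable
solves \eqref{eq:sub} if and only if
\begin{equation}\label{eq:rec}
d^n=\gamma_{n-1}Rd^{n-1}-\nabla F(\bar x^n).
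\end{equation}
The test \eqref{eq:test} holds if
$F(x^{n+1})\le F(\bar x^n)-c\lambda_n\|d^n\|^2$ and $K\ge\eta/c$. The problem
is matched if $R$ is a multiple of $I$.
\end{proposition}

\begin{proof}
After division by $K$, the optimality condition of the convex subproblem is
$\nabla F(\bar x^n)+(I-R)d^n+R(d^n-\gamma_{n-1}d^{n-1})=0$. The other claims
are immediate.
\end{proof}

Since \eqref{eq:rec} does not involve $K$, we can always choose $K$ last.

\section{Convergence analysis}\label{sec:conv}

\subsection{Convergence under the KL inequality}

We use the energy $H_n:=E(\bar x^n)+\frac12\|d^n\|_M^2$ of
\cite[Section 4.3]{ZS}. The first lemma repeats the usual estimates with
constants that do not depend on the steps.

\begin{lemma}\label{lem:basic}
Every run is bounded, and $H_n$ tends to a limit $\zeta$. Every cluster point
$x^*$ satisfies $0\in\partial E(x^*)$ and $E(x^*)=\zeta$. For large $n$, the
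gaps $r_n:=H_n-\zeta$ satisfy
\begin{equation}\label{eq:dec}
r_n-r_{n+1}\ge c\,\mu_n\|d^n\|^2 .
\end{equation}
If $E$ has KL exponent $\theta$ at the cluster points, then for large $n$
\begin{equation}\label{eq:kl}
r_n^\theta\le C\big(\|d^n\|+\gamma_{n-1}\|d^{n-1}\|\big).
\end{equation}
In this case $r_n=O(n^{-2a-1})$ if $\theta>\frac12$, and $r_n$ decays
geometrically if $\theta=\frac12$. If $E$ is semialgebraic, these conclusions
hold for some $\theta\in(\frac12,1)$.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:sub} is $1$-strongly convex for $\|\cdot\|_M$.
Compare its values at $\bar x^{n+1}$ and $x^{n+1}$ and use the convexity of
$g_2$. As in \cite[Lemma 1]{ZS}, this gives
$H_{n+1}\le E(x^{n+1})+\frac12\gamma_n^2\|d^n\|_M^2$. By \eqref{eq:test},
\[
H_n-H_{n+1}\ge\tfrac12(1-\gamma_n^2)\|d^n\|_M^2
+\big(\eta\lambda_n-\tfrac\omega{n+1}\big)\|d^n\|^2 .
\]
If $\lambda_n\le1$, then $\gamma_n\le\max\{b_2,2/(2+b_1)\}<1$. If
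$\lambda_n\ge1$, then $\lambda_n\ge\mu_n/2$. In both cases the right side is
at least $c\mu_n\|d^n\|^2$ for large $n$. As $E$ is closed and level-bounded,
$H_n$ converges, $d^n\to0$, and the run is bounded.

The optimality condition of \eqref{eq:sub} is
\begin{equation}\label{eq:w}
w^n:=M(\gamma_{n-1}d^{n-1}-d^n)+\nabla g_2(x^n)-\nabla g_2(\bar x^n)
\in\partial E(\bar x^n).
\end{equation}
Thus $\|w^n\|\le C(\|d^n\|+\gamma_{n-1}\|d^{n-1}\|)\to0$. Lower
semicontinuity and \eqref{eq:weak} give $E(x^*)=\zeta$ at each cluster point,
and then $0\in\partial E(x^*)$.

Cover the compact cluster set by finitely many KL neighborhoods. (For
semialgebraic $E$, take $\theta>\frac12$ at least as large as their
exponents.) For large $n$ we get $(E(\bar x^n)-\zeta)_+^\theta\le C\|w^n\|$,
and \eqref{eq:kl} follows because $2\theta\ge1$. Together with \eqref{eq:dec}
it yields $r_{n+1}^{2\theta}\le C(r_{n-1}-r_{n+1})$. For $\theta=\frac12$
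this is geometric decay. For $\theta>\frac12$ and $r_{n+1}>0$, separating the
cases $r_{n+1}\ge r_{n-1}/2$ and $r_{n+1}<r_{n-1}/2$ as in
\cite[Theorem 2]{AB} gives
$r_{n+1}^{1-2\theta}-r_{n-1}^{1-2\theta}\ge c$. Finally,
$1/(2\theta-1)=2a+1$.
\end{proof}

If $r_n=0$ for some large $n$, the run is eventually constant by
\eqref{eq:dec}. We may therefore assume $r_n>0$. For $\theta>\frac12$ we
write $T_n:=\sum_{i\ge n}\sqrt{\Lambda_i}\,i^{-1-a}$.

\begin{theorem}\label{thm:KL}
Let $E$ have KL exponent $\theta\in[\frac12,1)$, and let the cap satisfy
\eqref{eq:G}. Then every run with $\lambda_n=O(\Lambda_n)$ has finite length
and converges to a critical point $x^*$. If $\theta>\frac12$, then
$\|x^n-x^*\|=O(T_n)$.
\end{theorem}

\begin{proof}
By \eqref{eq:dec}, $\ell_n\le C\sqrt{\Lambda_nr_n}$, which settles the case
$\theta=\frac12$. For $\theta>\frac12$ and large $m$, the Cauchy--Schwarz
inequality gives
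\[
\sum_{i=m}^{2m-1}\ell_i
\le\Big(\sum_{i=m}^{2m-1}\mu_i\Big)^{1/2}\Big(\sum_{i\ge m}\mu_i\|d^i\|^2\Big)^{1/2}
\le C\sqrt{\Lambda_{2m}}\;m^{-a}
\le C\sum_{i=2m}^{4m-1}\sqrt{\Lambda_i}\,i^{-1-a}.
\]
Now sum over $m=n,2n,4n,\dots$.
\end{proof}

\begin{remark}\label{rem:ratio}
No cap is needed if $\sup_n\beta_n\mu_n<\infty$. In that case \eqref{eq:kl}
gives $\mu_nr_n^\theta\le C(\ell_n+\ell_{n-1})$, and \eqref{eq:dec} gives
$\ell_n^2\le C(\ell_n+\ell_{n-1})(r_n^{1-\theta}-r_{n+1}^{1-\theta})$. Hence
\[
\ell_n\le\tfrac14(\ell_n+\ell_{n-1})+C(r_n^{1-\theta}-r_{n+1}^{1-\theta}),
\]
and the length is finite. This standard argument covers runs with bounded
$\mu_n/\mu_{n-1}$. It also covers the method without extrapolation, for which
Lemma \ref{lem:basic} holds with $\gamma_n=0$. The rule \eqref{eq:LSDE}
controls $\beta_{n+1}\mu_n$, but not $\beta_n\mu_n$. The difficulty is
therefore a long step that directly follows a much shorter one.
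\end{remark}

\subsection{Convergence for matched semialgebraic problems}

A long step is harmful only when the momentum nearly cancels the subgradient,
so that $d^n$ is very small. We show that such cancellations are rare for
matched semialgebraic problems. The next lemma plays the role of Euler's
identity. Its proof applies the curve selection argument behind the
Bochnak--\L ojasiewicz inequality \cite{BL} to several points at once.

\begin{lemma}\label{lem:field}
Let $E$ be semialgebraic, let $\zeta\in\R$, and put
$\Sigma_r:=\{x:\ r/2\le E(x)-\zeta\le r\}$. There are $L_0>0$ and
$\tau\in(0,\frac12)$ with the following property. For every small $r>0$ there
is an $L_0$-Lipschitz map $V:\Sigma_r\to\R^N$ such that
\[
\|V(x)\|\le r^{2\tau}\quad\text{and}\quad\langle w,V(x)\rangle\ge r
\qquad\text{for all }x\in\Sigma_r,\ w\in\partial E(x).
\]
\end{lemma}

\begin{proof}
By (S1) we may assume $\Sigma_r\ne\emptyset$ for all small $r$. Let $J=2^N$.
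For $L>0$ and $\mathbf x=(x_1,\dots,x_J)\in\Sigma_r^J$, consider the vectors
$V_1,\dots,V_J$ with
\begin{equation}\label{eq:feas}
\langle w,V_i\rangle\ge r\ \text{ for all }w\in\partial E(x_i),\qquad
\|V_i-V_j\|\le L\|x_i-x_j\|\qquad(1\le i,j\le J).
\end{equation}
Let $\delta(L,r,\mathbf x)$ be the minimum of $1$ and the infimum of
$\max_i\|V_i\|$ subject to \eqref{eq:feas}. Put
$\delta(L,r)=\sup_{\mathbf x}\delta(L,r,\mathbf x)$. By (S1), these functions
are semialgebraic, and there is a semialgebraic map
$\mathbf x(L,r)\in\Sigma_r^J$ with
$\delta(L,r,\mathbf x(L,r))\ge\frac12\delta(L,r)$. It is bounded because $E$
is level-bounded.

Apply (S3) to the coordinates of the differences $x_i(L,r)-x_j(L,r)$, with
$L$ as the parameter. Their exponents at $r=0$ are at most a number $Q$ that
does not depend on $L$. Now fix $L=3Q+1$, write $x_i(r)=x_i(L,r)$, and put
\[
V_i:=3r\,x_i'(r).
\]
By (S2), $V_i\to0$, and the second condition in \eqref{eq:feas} holds for
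small $r$. The function $\varphi_i(r)=E(x_i(r))-\zeta$ is semialgebraic and
lies in $[r/2,r]$, so $\varphi_i'(r)$ tends to a limit in $[\frac12,1]$.
Using \eqref{eq:weak} along the curve $x_i$ in both directions, we find
$\langle w,x_i'(r)\rangle=\varphi_i'(r)$ for every
$w\in\partial E(x_i(r))$. So the first condition in \eqref{eq:feas} also
holds for small $r$.

It follows that $\delta(L,r)\to0$. By (S2), $\delta(L,r)<r^{2\tau}$ for some
$\tau\in(0,\frac12)$ and all small $r$. Therefore the compact convex sets
\[
\mathcal F(x)=\{V:\ \|V\|\le r^{2\tau},\ \langle w,V\rangle\ge r
\text{ for all }w\in\partial E(x)\},\qquad x\in\Sigma_r,
\]
have an $L$-Lipschitz selection on any $J$ points. Proposition \ref{prop:FS}
gives $V$, with $L_0=C_NL$.
\end{proof}

\begin{theorem}\label{thm:tame}
Let the problem be matched and let $E$ be semialgebraic. A run has finite
length and converges to a critical point in each of the following cases.
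\begin{itemize}
\item[\rm(i)] $E$ has KL exponent $\theta\in(\frac12,1)$, and
$\lambda_n=O(\Lambda_n)$ for a cap with
$\sum_{n\ge1}\sqrt{\Lambda_n/n}\;n^{-1-a}<\infty$.
\item[\rm(ii)] $\lambda_n=O(n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\zeta$ from Lemma \ref{lem:basic} and $\tau$ from Lemma
\ref{lem:field}. Call $n$ \emph{cancelling} if $\|d^n\|\le r_n^{1-\tau}$. For
every other large $n$, \eqref{eq:dec} and concavity give
\[
\ell_n\le\mu_n\|d^n\|^2r_n^{\tau-1}\le C(r_n^\tau-r_{n+1}^\tau).
\]
These steps have finite total length. We claim that there is $\kappa\in(0,1)$
such that
\begin{equation}\label{eq:claim}
r_n\le(1-\kappa)r_m\qquad\text{for all large cancelling indices }m<n .
\end{equation}

Put $r=r_m$ and suppose that $r_n>(1-\kappa)r$. The constants below do not
depend on $\kappa$. For large $m$ we have $\|d^n\|^2\le r^{2-2\tau}\le\kappa r$,
so \eqref{eq:dec} gives
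\begin{equation}\label{eq:action}
\sum_{i=m}^{n-1}\mu_i\|d^i\|^2+\|d^n\|^2\le C\kappa r .
\end{equation}
Since $E(\bar x^i)-\zeta=r_i-\frac12\|d^i\|_M^2$, the points
$\bar x^m,\dots,\bar x^n$ lie in $\Sigma_r$ if $\kappa$ is small. Let $V$ be
the map of Lemma \ref{lem:field}, and put
$\pi_i=\langle Md^i,V(\bar x^i)\rangle$.

For a matched problem, \eqref{eq:w} becomes
$w^i=M(\gamma_{i-1}d^{i-1}-(1+\sigma)d^i)$. Pair this with $V(\bar x^i)$, and
use the Lipschitz bound on $V$ together with
$\bar x^i-\bar x^{i-1}=\lambda_{i-1}d^{i-1}+d^i$. For $m<i\le n$ we obtain
\begin{equation}\label{eq:pi}
(1+\sigma)\pi_i\le\gamma_{i-1}\pi_{i-1}+\epsilon_i-r,\qquad
\epsilon_i:=C\big(\mu_{i-1}\|d^{i-1}\|^2+\|d^i\|^2\big).
\end{equation}
In particular $(\pi_i)_+\le(\pi_{i-1})_++\epsilon_i$. Use this for $i<n$, and
\eqref{eq:pi} for $i=n$. By \eqref{eq:action},
\[
(1+\sigma)\pi_n\le|\pi_m|+C\kappa r-r .
\]
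Both $m$ and $n$ are cancelling, so $|\pi_m|+|\pi_n|\le Cr^{1+\tau}$. For
small $\kappa$ and large $m$ this is a contradiction, which proves
\eqref{eq:claim}.

Recall that $\ell_n\le C\sqrt{\Lambda_nr_n}$. By \eqref{eq:claim}, the
cancelling steps with index in $[m,2m)$ have total length at most
\[
C\sqrt{\Lambda_{2m}r_m}\le C\sqrt{\Lambda_{2m}}\;m^{-a-1/2}
\le C\sum_{i=2m}^{4m-1}\sqrt{\Lambda_i/i}\;i^{-1-a}.
\]
Summing over dyadic $m$ proves (i). For (ii), use the same estimate with
$\Lambda_n=n+1$ and the exponent supplied by Lemma \ref{lem:basic}.
\end{proof}

\section{Counterexamples}\label{sec:ex}

Throughout this section $k:=1/(1-\theta)\ge2$, so that $a=1/(k-2)$ when
$\theta>\frac12$. Given $\theta$ and a cap, we call a sequence $\{x^n\}$
\emph{extremal} if it has the following two properties.
\begin{itemize}
\item If \eqref{eq:G} fails, it does not converge.
\item If $\theta>\frac12$ and \eqref{eq:G} holds, it has a limit $x^*$, and
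$\|x^n-x^*\|\ge cT_n$ for large $n$.
\end{itemize}

\subsection{A valley with a flat direction}

Write $x=(u,z,v)\in\R^3$ and $e=(0,0,1)$. For $h\in(0,1]$ and
$\varepsilon\in(0,1/k]$, define
\begin{equation}\label{eq:F0}
F_0(x)=\tfrac12(|u|-2)_+^2+\phi(z)+\tfrac h2v^2,\qquad
\phi(z)=\varepsilon\int_0^zt\min\{|t|,1\}^{k-2}\,dt .
\end{equation}
Thus $\phi(z)=\varepsilon|z|^k/k$ for $|z|\le1$. The function $F_0$ is convex
and level-bounded, has a $1$-Lipschitz gradient, and is semialgebraic for
rational $\theta$. On bounded sets $\|\nabla F_0\|\ge cF_0^\theta$, so $F_0$
has KL exponent $\theta$.

Our runs consist of cycles of length $m\in\{2,4\}$. Bounded steps across the
valley cancel the momentum, and a long step at the index $n_j:=mj+m-1$ then
moves far in $u$. Fix $D\ge1$, and suppose that the long steps are given and
satisfy
\begin{equation}\label{eq:long}
\max\{\rho\Lambda_{n_j},\,64D^4\}\le\lambda_{n_j}\le\Lambda_{n_j}.
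\end{equation}
Define $z_0=\frac12$, $t_j=\phi'(z_j)$ and $z_{j+1}=z_j-6D^2t_j$.

\begin{lemma}\label{lem:valley}
For every sufficiently small $\varepsilon$ we have
$t_j/2\le t_{j+1}\le t_j\le\varepsilon$ and $t_j\to0$. Moreover, there are
$u_j\in[0,1]$ such that the points $o_j:=(u_j,z_j,0)$ have the following
properties.
\begin{itemize}
\item[\rm(i)] Every sequence with $\|x^n-o_j\|\le Dt_j$ for
$j=\lfloor n/m\rfloor$ is extremal.
\item[\rm(ii)] Let $\|x-o_j\|\le Dt_j$, let $x'=o_{j+1}+v'e$ with
$|v'|\le Dt_{j+1}$, and put $d=(x'-x)/\mu_{n_j}$. Then $\|d\|\le t_j$, and
every $F$ with $|F-F_0|\le\frac h2v^2$ satisfies
$F(x')\le F(x+d)-\frac14\lambda_{n_j}\|d\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $1-6D^2\varepsilon\le z_{j+1}/z_j<1$, the bounds on $t_j$ hold for
small $\varepsilon$, and $z_j\downarrow0$. Put $s_j=\sqrt{\mu_{n_j}}\,t_j$.

If $k>2$, then $z_{j+1}^{2-k}-z_j^{2-k}$ has a positive limit, so
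$t_j\asymp j^{-1-a}$. By \eqref{eq:long} and the monotonicity of the cap,
$\sum s_j<\infty$ exactly when \eqref{eq:G} holds, and
$\sum_{l\ge j}s_l\ge cT_{mj}$ for $j\ge1$. If $k=2$, then
$t_j=t_0(1-6D^2\varepsilon)^j$. If \eqref{eq:G} fails in this case, then
$\limsup\Lambda_n^{1/n}>1$, and $\sum s_j=\infty$ for small $\varepsilon$.

We choose $u_0=0$ and $|u_{j+1}-u_j|\le s_j$. If $\sum s_j=\infty$, we let
$u_j$ travel back and forth between $0$ and $1$. Otherwise we take
$u_{j+1}=u_j+c's_j$, with $c'\in(0,1]$ so small that $u_j\le1$. This gives
(i), because $t_j\to0$, and $t_j=o(T_{mj})$ when $k>2$.

For (ii), write $\mu=\mu_{n_j}$. By \eqref{eq:long},
$\|x'-x\|\le(\sqrt\mu+6D^2+2D)t_j\le2\sqrt\mu\,t_j$. Hence
$\mu\|d\|^2\le4t_j^2$ and $\|d\|\le t_j$. The $z$-coordinate of $x+d$ is at
least $z_j-(D+1)t_j\ge z_{j+1}+4D^2t_j$. By the convexity of $\phi$,
\[
F(x+d)\ge\phi(z_{j+1})+4D^2t_jt_{j+1}\ge\phi(z_{j+1})+2D^2t_j^2,\qquad
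F(x')\le\phi(z_{j+1})+D^2t_j^2 .
\]
The difference is at least $t_j^2\ge\frac14\mu\|d\|^2$.
\end{proof}

\subsection{Ordinary backtracking on a smooth matched problem}

Here we prescribe the iterates and then correct the gradient near each of
them. This is a familiar way to build counterexamples for line search
methods; see, for example, \cite{Powell,DFP}.

\begin{theorem}\label{thm:back}
There is $\Lambda_*$, depending only on the parameters of the algorithm, with
the following property. Let $\theta\in[\frac12,1)$, and let the cap satisfy
$\Lambda_0\ge\Lambda_*$. Then there are a matched problem on $\R^3$, with
$E\in C^{1,1}$ of KL exponent $\theta$, and a starting point for which
backtracking from the cap generates an extremal run.
\end{theorem}

\begin{proof}
\emph{The iterates.} Choose $\bar\lambda\in\mathcal G$ with
$\bar\lambda\ge2$, and $q\in(0,1)$, such that
\[
\alpha:=q\,\frac{1+\bar\lambda}{1+b_1+\bar\lambda}>\rho .
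\]
Put $R=qI$, $h=(1+\alpha)/\bar\lambda$ and $\alpha'=(1+\alpha)/\rho-1>1$. Let
$A\ge4/\alpha$ be a constant to be fixed below. Put $D=2A/h$ and
$\Lambda_*=\max\{\bar\lambda,64D^4/\rho\}$. Let $m=2$,
$\lambda_{2j}=\bar\lambda$ and
$\lambda_{2j+1}=\max\big(\mathcal G\cap(0,\Lambda_{2j+1}]\big)$. Then
\eqref{eq:long} holds, and Lemma \ref{lem:valley} applies. With $P_j=At_j$,
define
\[
x^{2j}=o_j+(1+h^{-1})P_je,\qquad x^{2j+1}=o_j-\alpha h^{-1}P_je .
\]
This sequence is extremal by Lemma \ref{lem:valley}(i). Put
$d^n=(x^{n+1}-x^n)/\mu_n$ and $\bar x^n=x^n+d^n$. Then
\[
d^{2j}=-P_je,\qquad \bar x^{2j}=o_j+h^{-1}P_je,\qquad\|d^{2j+1}\|\le t_j .
\]
The defect $\Delta^n:=q\gamma_{n-1}d^{n-1}-d^n-\nabla F_0(\bar x^n)$ in
\eqref{eq:rec} is
\begin{align*}
\Delta^{2j}&=q\gamma_{2j-1}d^{2j-1}-(0,t_j,0),\\
\Delta^{2j+1}&=-d^{2j+1}-(0,t_j,0)+\nabla F_0(x^{2j+1})-\nabla F_0(\bar x^{2j+1}).
\end{align*}
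Both vectors have norm at most $3t_j$.

\emph{The objective.} Fix a smooth $\chi:\R^3\to[0,1]$ supported in the unit
ball, with $\chi(0)=1$. For $j=\lfloor n/2\rfloor$, put
$\varrho_j=\alpha P_j/(4h)\in[t_j,Dt_j]$ and
\[
\psi_n(x)=\chi\big((x-\bar x^n)/\varrho_j\big)\,\langle\Delta^n,x-\bar x^n\rangle .
\]
We have $v\ge2\varrho_j$ on the support of $\psi_{2j}$, and $v\le-2\varrho_j$
on that of $\psi_{2j+1}$. On both supports $|z-z_j|\le2Dt_j$. Since
$z_j-z_{j+1}=6D^2t_j$, all the supports are disjoint. Up to absolute
constants, $\psi_n$, $\nabla\psi_n$ and $\nabla^2\psi_n$ are bounded by
$t_j\varrho_j$, $t_j$ and $t_j/\varrho_j=4h/(\alpha A)$. Hence
$\psi=\sum_n\psi_n$ converges in $C^1$, and
\[
|\psi|\le\kappa\tfrac h2v^2,\qquad\|\nabla\psi\|\le\kappa h|v|,\qquad
\nabla\psi\text{ is }\kappa\text{-Lipschitz},
\]
where $\kappa=C_1/(\alpha A)$ and $C_1$ is absolute. Fix $A$ so large that
\[
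\kappa\le\min\{\tfrac12,1-q\},\qquad(1+\kappa)\alpha^2<1<(1-\kappa)\alpha'^2 .
\]
Then $F=F_0+\psi$ satisfies the hypotheses of Proposition \ref{prop:form},
and \eqref{eq:rec} holds for all $n$. Also $\frac12F_0\le F\le\frac32F_0$ and
$\|\nabla F\|\ge\frac12\|\nabla F_0\|$, so $F$ has KL exponent $\theta$.

\emph{The line search.} At odd $n$ the first trial is accepted if
$K\ge4\eta$, by Lemma \ref{lem:valley}(ii). At $n=2j$ we have
$\psi(\bar x^n)=0$, so for every $\lambda>0$
\[
F(\bar x^n+\lambda d^n)-F(\bar x^n)
=\frac{\|d^n\|^2}{2h}\Big((1+\vartheta)(h\lambda-1)^2-1\Big)
\qquad\text{with some }|\vartheta|\le\kappa .
\]
Now $h\bar\lambda-1=\alpha$, while $h\lambda-1\ge\alpha'$ at every larger
point of $\mathcal G$. For large $K$, the test \eqref{eq:test} therefore
accepts $\bar\lambda$ and rejects all larger trials. By induction,
backtracking generates the prescribed sequence.
\end{proof}

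\subsection{A convex objective with a non-diagonal preconditioner}

If the problem need not be matched, the corrections $\psi_n$ are unnecessary.
The preconditioner couples the coordinates, and three bounded steps can steer
$d^n$ to any small vector.

\begin{theorem}\label{thm:convex}
There is $\Lambda_*$, depending only on $b_1$, with the following property.
Let $\theta\in[\frac12,1)$, and let the cap satisfy $\Lambda_0\ge\Lambda_*$.
For suitable $h,\varepsilon,K$, the problem of Proposition \ref{prop:form}
with
\[
F=F_0,\qquad R=\frac18\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}
\]
has an extremal run with $0<\lambda_n\le\Lambda_n$ for all $n$.
\end{theorem}

\begin{proof}
\emph{A model recursion.} The eigenvalues of $R$ are $\frac14$ and
$(2\pm\sqrt2)/8$, so Proposition \ref{prop:form} applies. For
$\nu=(\nu_0,\nu_1,\nu_2)$, consider
\begin{equation}\label{eq:model}
\hat d^{-1}=0,\quad p_0=1,\qquad
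\hat d^{\,i}=R\hat d^{\,i-1}-p_ie,\qquad
p_{i+1}=p_i+\nu_i\langle\hat d^{\,i},e\rangle,
\end{equation}
and put $\Psi(\nu)=\hat d^{\,3}$. At $\nu^*=(\frac74,\frac{29}{16},\frac72)$
we find $(p_0,\dots,p_3)=(1,-\frac34,\frac5{32},-\frac1{128})$, which are the
coefficients of the characteristic polynomial of $R$, and
\[
\hat d^{\,0}=(0,0,-1),\quad\hat d^{\,1}=(0,-\tfrac18,\tfrac12),\quad
\hat d^{\,2}=(-\tfrac1{64},\tfrac1{32},-\tfrac3{64}),\quad\hat d^{\,3}=0 .
\]
The Jacobian of $\nu\mapsto(p_1,p_2,p_3)$ at $\nu^*$ is triangular, with
nonzero diagonal entries $\langle\hat d^{\,i},e\rangle$. The map
$(p_1,p_2,p_3)\mapsto\hat d^{\,3}$ is affine, with the invertible matrix
$-(R^2e,Re,e)$. Thus $\nu^*$ is a nondegenerate zero of $\Psi$.

Choose a closed ball $U\subset[1,4]^3$ around $\nu^*$ that contains no other
zero and on which $p_{i+1}^2\le p_i^2-c_0$ for $i=0,1,2$ and some $c_0>0$. By
the homotopy invariance of the Brouwer degree, there is $c_1>0$ such that
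every continuous map $U\to\R^3$ within uniform distance $c_1$ of $\Psi$ has a
zero.

\emph{One cycle.} Let $A\ge2$ and $D=C_2A/h$, with an absolute constant
$C_2\ge1$ specified below. Put $\Lambda_*=64D^4$, $m=4$ and
$\lambda_{n_j}=\Lambda_{n_j}$. Apply Lemma \ref{lem:valley} with
$\varepsilon\le1/(kD)$, and put $P_j=At_j$. On the ball
$\|x-o_j\|\le Dt_j$ we have $|u|\le2$ and $|\phi'(z)|\le2t_j$.

Assume that
\begin{equation}\label{eq:ind}
x^{4j}=o_j+h^{-1}P_je,\qquad\|d^{4j-1}\|\le2t_j .
\end{equation}
For $j=0$ this defines $x^0$. Given $\nu\in U$, take
$\lambda_{4j+i}=\nu_i/h\le\Lambda_*$ for $i=0,1,2$. The monotonicity of
$\nabla F_0$ and \eqref{eq:rec} give
$\|d^n\|\le\|d^{n-1}\|+\|\nabla F_0(x^n)\|$. Put
$\xi_i=h\|x^{4j+i}-o_j\|/P_j$ and $\delta_i=\|d^{4j+i}\|/P_j$. Then
$\xi_0=1$, $\delta_{-1}\le1$ and, as long as the iterates stay in the ball,
\[
\delta_i\le\delta_{i-1}+1+\xi_i\quad(i\le3),\qquad
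\xi_{i+1}\le\xi_i+5\delta_i\quad(i\le2).
\]
So there is an absolute $C_2$ with $\xi_i+\delta_i\le C_2$ for $i\le3$. With
this choice, induction on $i$ shows that $x^{4j+i}$ and $\bar x^{4j+i}$ do
stay in the ball.

The quantities $\hat d^{\,i}=d^{4j+i}/P_j$ and
$p_i=h\langle x^{4j+i},e\rangle/P_j$ now satisfy $p_0=1$ and
\[
\hat d^{\,i}=\gamma_{4j+i-1}R\hat d^{\,i-1}
-\big(p_i+h\langle\hat d^{\,i},e\rangle\big)e+O(1/A),\qquad
p_{i+1}=p_i+(\nu_i+h)\langle\hat d^{\,i},e\rangle .
\]
Here $\|\hat d^{-1}\|\le2/A$, and $1-\gamma_{4j+i}\le b_1h$ for $i=0,1,2$.
Hence these quantities differ from the solution of \eqref{eq:model} by
$O(\kappa)$, where $\kappa=(1+b_1)h+1/A$ and the implied constants are
absolute.

Let $x'=o_{j+1}+h^{-1}P_{j+1}e$. By Lemma \ref{lem:valley}(ii), the
continuous map
\[
\nu\longmapsto\frac1{P_j}\Big(d^{4j+3}-\frac{x'-x^{4j+3}}{\mu_{4j+3}}\Big)
\]
is within $O(\kappa)$ of $\Psi$ on $U$. If $\kappa$ is small, it has a zero,
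which we take as $\nu$. Then $x^{4j+4}=x'$ and
$\|d^{4j+3}\|\le t_j\le2t_{j+1}$, which is \eqref{eq:ind} for $j+1$.

\emph{The line search.} For $n=4j+i$ with $i\le2$, we have
$\lambda_n\|d^n\|^2\le4C_2^2P_j^2/h$ and, for small $\kappa$,
\[
F_0(x^{n+1})-F_0(\bar x^n)=\frac{P_j^2}{2h}\big(p_{i+1}^2-p_i^2+O(\kappa)\big)
\le-\frac{c_0P_j^2}{4h}.
\]
The long steps are covered by Lemma \ref{lem:valley}(ii). We fix $h$ and $A$
so that $\kappa$ is small enough, then $\varepsilon$, and finally a large
$K$. The sequence is then a run, and it is extremal by Lemma
\ref{lem:valley}(i).
\end{proof}

For $\theta=\frac12$, the objective in Theorem \ref{thm:convex} is a convex
quadratic on the slab $|u|\le2$, which contains the whole run.

\subsection{A matched semialgebraic problem}

By \eqref{eq:claim}, successive cancellations now cost a fixed fraction of
the energy gap. The next example pays this cost and moves a fixed distance
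after each one.

\begin{theorem}\label{thm:matched}
For each rational $\theta\in(\frac12,1)$ there is a matched problem on
$\R^2$, with semialgebraic $E$ of KL exponent $\theta$, that has a
nonconvergent run with $0<\lambda_n=O(n^{2a+1})$.
\end{theorem}

\begin{proof}
Take $R=\frac12I$. On the box $|u|\le\frac12$, $|z|\le z_*$, let
\[
F(u,z)=\tfrac1k|z|^k(1+u\sgn z),\qquad
\nabla F=\big(\tfrac1k|z|^k\sgn z,\ |z|^{k-1}(\sgn z+u)\big),
\]
and let $F=+\infty$ elsewhere. Since $k>2$, the formula defines a $C^2$
function whose Hessian tends to zero with $z$. So Proposition \ref{prop:form}
applies for small $z_*$. The $z$-component of every subgradient has modulus
at least $\frac12|z|^{k-1}$, which gives the KL exponent $\theta$. For $x^i$
inside the box, the strong convexity of \eqref{eq:sub} gives
$\|d^i\|\le\|d^{i-1}\|+2\|\nabla F(x^i)\|$. This keeps all points $\bar x^i$
below inside the box, so \eqref{eq:rec} holds.

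Let $\bar\gamma=2/(2+b_1)$ and $\alpha=1/(2-\bar\gamma)<1$. Choose
$0<\varrho_1<\alpha^{1/(k-1)}<\varrho_2<\alpha^{1/k}$, and then
$\bar u\in(0,\frac14)$ so small that
\begin{equation}\label{eq:rho}
(1-\bar u)\varrho_1^{k-1}<\alpha(1+\bar u)<(1-\bar u)\varrho_2^{k-1}.
\end{equation}
Suppose that $x^n=(\bar u,s)$ and $\|d^{n-1}\|\le s^{k-1/2}$, with $s>0$
small. We continue the run to the point $(-\bar u,-s')$, where
$s'=\varrho_1s/8$. All estimates refer to $s\to0$ and are uniform in $n$ and
in the incoming momentum. Subscripts $u,z$ denote components.

\emph{Unit steps.} Take $\lambda_i=1$ for $i=n,n+1,\dots$. While the iterates
stay within $s/2$ of $x^n$, \eqref{eq:rec} gives $\|d^i\|\le Cs^{k-1}$ and
$d_z^i\le-cs^{k-1}$. For a small constant $c_2>0$, the points $x^i,\bar x^i$
therefore stay there up to the index $m=n+\lceil c_2s^{2-k}\rceil$. As
$\partial_uF=O(s^k)$ and $\nabla^2F=o(1)$, we have
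$F(\bar x^i)-F(x^{i+1})\ge cs^{2k-2}\ge c\|d^i\|^2$ for $n\le i<m$. Unrolling
\eqref{eq:rec} gives
\[
d^m=-\sum_{l=0}^{m-n}(\bar\gamma/2)^l\,\nabla F(\bar x^{m-l})+O(2^{n-m}).
\]
Each component of $\nabla F(\bar x^{m-l})$ is $1+O(ls^{k-2})$ times the same
component of $\nabla F(\bar x^m)$. Hence
$d^m=-(2\alpha+o(1))\nabla F(\bar x^m)$ componentwise.

\emph{A step across the valley.} Let $\hat z\in[s/2,2s]$ be the
$z$-coordinate of $\bar x^m$. For $\varrho\in[\varrho_1,\varrho_2]$, choose
$\lambda_m\asymp s^{2-k}$ so that $x^{m+1}=(\bar u+o(1),-\varrho\hat z)$.
Since $\varrho_2<1$, we have $F(\bar x^m)-F(x^{m+1})\ge cs^k$, while
$\lambda_m\|d^m\|^2\le Cs^k$. Also $\gamma_m=1+o(1)$ and
$\bar x^{m+1}=x^{m+1}+o(s)$. By \eqref{eq:rec}, uniformly in $\varrho$,
\[
d_u^{m+1}=\big(\varrho^k-\alpha+o(1)\big)\frac{\hat z^k}k,\qquad
d_z^{m+1}=\big((1-\bar u)\varrho^{k-1}-\alpha(1+\bar u)+o(1)\big)\hat z^{k-1}.
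\]

\emph{A step along the valley.} Since $\varrho_2^k<\alpha$, we have
$-d_u^{m+1}\asymp s^k$. Choose $\lambda_{m+1}\asymp s^{-k}$ so that $x^{m+2}$
has $u$-coordinate $-\bar u$. Its $z$-coordinate is continuous in $\varrho$.
By \eqref{eq:rho}, it is at most $-c/s$ for $\varrho=\varrho_1$ and at least
$c/s$ for $\varrho=\varrho_2$. So some $\varrho$ gives
$x^{m+2}=(-\bar u,-s')$. For this $\varrho$,
\[
\|d^{m+1}\|=O(s^k),\qquad\lambda_{m+1}\|d^{m+1}\|^2=O(s^k),\qquad
F(\bar x^{m+1})-F(x^{m+2})\ge cs^k,
\]
where the last inequality uses $\varrho\hat z\ge4s'$. In particular,
$\|d^{m+1}\|\le(s')^{k-1/2}$.

Since $F(-x)=F(x)$, we can start from $x^0=(\bar u,s)$ with small $s$ and
repeat the construction indefinitely. For large $K$ the result is a run, by
Proposition \ref{prop:form}. Its $u$-coordinate takes both values $\pm\bar u$
infinitely often. The two long steps of each phase are $O(s^{-k})$ and have
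indices at least $c_2s^{2-k}$. Therefore $\lambda_n=O(n^{k/(k-2)})$, and
$k/(k-2)=2a+1$.
\end{proof}

\subsection{The exact thresholds}

\begin{corollary}\label{cor}
For every choice of the parameters in Section \ref{sec:alg}, the following
statements hold.
\begin{itemize}
\item[\rm(i)] \textbf{KL problems.} A cap is safe for the problems with KL
exponent $\theta\in[\frac12,1)$ if and only if \eqref{eq:G} holds. The
condition is the same for the subclass of matched problems, for the subclass
with convex $E$, and, if $\theta$ is rational, for the subclass with convex
semialgebraic $E$.
\item[\rm(ii)] \textbf{Semialgebraic problems.} A cap is safe for all
problems with semialgebraic $E$ if and only if $\Lambda_n=O(n^p)$ for every
$p>0$.
\item[\rm(iii)] \textbf{Matched semialgebraic problems.} Let $p\ge0$. The cap
$(n+1)^p$ is safe for all such problems if and only if $p\le1$. For rational
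$\theta\in(\frac12,1)$, it is safe for those with KL exponent $\theta$ if and
only if $p<1/(2\theta-1)$.
\end{itemize}
\end{corollary}

\begin{proof}
Multiplying a cap by a constant affects neither its safety nor \eqref{eq:G}.
So (i) follows from Theorems \ref{thm:KL}, \ref{thm:back} and
\ref{thm:convex}. Since $\sqrt{\Lambda_n}\,n^{-a}\le CT_n$, the series in
\eqref{eq:G} converges for all rational $a>0$ exactly when
$\Lambda_n=O(n^p)$ for all $p>0$. Necessity in (ii) then follows from (i).
Sufficiency follows from the proof of Theorem \ref{thm:KL}, with the exponent
supplied by Lemma \ref{lem:basic}. Theorems \ref{thm:tame} and
\ref{thm:matched} give (iii), because $2a+1=1/(2\theta-1)$ decreases to $1$
as $\theta\to1$.
\end{proof}

\section{Conclusion}\label{sec:end}

When $g_2$ has a Lipschitz gradient, the bound $\lambda_{\max}$ in \cite{ZS}
can be replaced by a growing cap, and \eqref{eq:G} is the exact limit for a
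given KL exponent. For matched semialgebraic problems with rational exponent
$\theta>\frac12$, the critical power of $n$ is larger by exactly one. Beyond
these limits the energies still converge and the cluster points are still
critical, but the iterates need not converge. Our examples use particular
starting points, and the semialgebraic ones also use chosen trial steps. We
have not determined the threshold for backtracking from the cap on
semialgebraic problems, nor the behavior from almost every starting point.

\begin{thebibliography}{99}

\bibitem{AKT} H.~Abbaszadehpeivasti, E.~de Klerk, and A.~Taylor.
On the convergence rate of the boosted difference-of-convex algorithm (DCA).
arXiv:2510.16569, 2025.

\bibitem{AMA} P.-A. Absil, R.~Mahony, and B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM J. Optim.}, 16(2):531--547, 2005.

\bibitem{An} N.~T. An.
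Secant acceleration of DC iterations. arXiv:2612.00895, 2026.

\bibitem{AFV} F.~J. Arag\'on Artacho, R.~M.~T. Fleming, and P.~T. Vuong.
Accelerating the DC algorithm for smooth functions.
\emph{Math. Program.}, 169(1):95--118, 2018.

\bibitem{AV} F.~J. Arag\'on Artacho and P.~T. Vuong.
The boosted difference of convex functions algorithm for nonsmooth functions.
\emph{SIAM J. Optim.}, 30(1):980--1006, 2020.

\bibitem{AB} H.~Attouch and J.~Bolte.
On the convergence of the proximal algorithm for nonsmooth functions
involving analytic features. \emph{Math. Program.}, 116(1):5--16, 2009.

\bibitem{ABRS} H.~Attouch, J.~Bolte, P.~Redont, and A.~Soubeyran.
Proximal alternating minimization and projection methods for nonconvex
problems: an approach based on the Kurdyka--\L ojasiewicz inequality.
\emph{Math. Oper. Res.}, 35(2):438--457, 2010.

\bibitem{BL} J.~Bochnak and S.~\L ojasiewicz.
A converse of the Kuiper--Kuo theorem. In \emph{Proceedings of Liverpool
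Singularities Symposium I}, Lecture Notes in Math. 192, pages 254--261.
Springer, 1971.

\bibitem{DS} S.~Deng and H.~Sun.
A preconditioned difference of convex algorithm for truncated quadratic
regularization with application to imaging.
\emph{J. Sci. Comput.}, 88(2):1--28, 2021.

\bibitem{DM} L.~van den Dries and C.~Miller.
Geometric categories and o-minimal structures.
\emph{Duke Math. J.}, 84(2):497--540, 1996.

\bibitem{FS} C.~Fefferman and P.~Shvartsman.
Sharp finiteness principles for Lipschitz selections.
\emph{Geom. Funct. Anal.}, 28(6):1641--1705, 2018.

\bibitem{FSS} O.~P. Ferreira, E.~M. Santos, and J.~C.~O. Souza.
A boosted DC algorithm for non-differentiable DC components with
non-monotone line search. \emph{Comput. Optim. Appl.}, 2024.
arXiv:2111.01290.

\bibitem{FGP} P.~Frankel, G.~Garrigos, and J.~Peypouquet.
Splitting methods with variable metric for Kurdyka--\L ojasiewicz functions
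and general convergence rates.
\emph{J. Optim. Theory Appl.}, 165(3):874--900, 2015.

\bibitem{GT} S.~Gratton and Ph.~L. Toint.
Iteration complexity of the difference-of-convex algorithm for unconstrained
optimization: a simple proof. arXiv:2601.15970, 2026.

\bibitem{DFP} B.~Liu, Z.~Wang, Z.~Wen, L.~Zhang, and Y.~Yuan.
On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.

\bibitem{Ochs} P.~Ochs.
Unifying abstract inexact convergence theorems and block coordinate variable
metric iPiano. \emph{SIAM J. Optim.}, 29(1):541--570, 2019.

\bibitem{Powell} M.~J.~D. Powell.
Nonconvex minimization calculations and the conjugate gradient method. In
\emph{Numerical Analysis (Dundee, 1983)}, Lecture Notes in Math. 1066, pages
122--141. Springer, 1984.

\bibitem{WCP} B.~Wen, X.~Chen, and T.~K. Pong.
A proximal difference-of-convex algorithm with extrapolation.
\emph{Comput. Optim. Appl.}, 69(2):297--324, 2018.

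\bibitem{ZS} R.~Zhang and H.~Sun.
A preconditioned difference of convex functions algorithm with extrapolation
and line search. arXiv:2505.11914, 2025.

\end{thebibliography}

\end{document}
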